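# Timelock Bribing on Locally Predictable Blockchains: A Tight Bound, a Sperner Barrier, and a Failure of Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A timelock bribe pays validators to ignore a transaction until a conflicting one becomes valid. Avarikioti, Fuchsbauer, Keer, Maffei and Regen analyse this attack when the leader schedule is hidden from everyone or known to everyone. They leave open the *locally predictable* case, in which each validator knows only its own slots. We treat this case for a timelock $T$ spanning one epoch, at least two rational validators, positive myopic stake, and arbitrary bribes paid on success.

When validators have no other means of communication, we bound the censoring probability for budget $\kappa$ by an explicit binomial tail. For fixed stakes, the briber's best equilibrium attains this bound up to factors $1\pm\kappa^{-\Omega(1)}$ in budget and probability. Another bribe makes optimal play unique and attains the bound up to factors polylogarithmic in $\kappa$. Some loss is unavoidable: with two rational validators, an unlimited budget guarantees only a $\Theta(T^{-1/2})$ fraction of the probability it guarantees under the other two kinds of schedule.

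Finally, this protection does not compose. We construct an application that shares no transaction with the attacked one and starts a few rounds earlier. In its presence, a constant bribe does almost as well as on a public schedule.

## 1. Introduction

Payment channels and optimistic rollups are safe only if certain transactions reach the chain before a deadline. A party that profits from a missed deadline can offer validators part of its profit. Whether they accept depends on what they know about future leaders, since one leader who ignores the offer makes it worthless.

Avarikioti et al. [1] capture this in *Censor-Only Blockchain Games* (COBGs), where a share $\lambda_0$ of the stake is *myopic* and takes any available fee at once. Put $q=1-\lambda_0$. No bribe can censor for $T$ rounds with probability above $q^T$. If the schedule is *globally predictable* (G-COBG), a bribe of a few fees per validator reaches this value. If it is *unpredictable* (U-COBG), a bribe below $q^{-T+1}$ fees never succeeds.

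The third variant, the *locally predictable* L-COBG, is meant to model chains such as Cardano. The authors of [1] ask for its censoring probability and for a comparison with the other two. They also ask whether realistic execution functions are *additive*, which is the hypothesis of their composition theorem. The difficulty with L-COBG is that backward induction no longer applies. A validator that censors reveals something about its private slots, and later leaders act on that information.

### 1.1. Our Contributions

We consider one epoch with $m\ge2$ rational validators and $\lambda_0>0$. The bribe may depend arbitrarily on the leaders, and is paid only if the attack succeeds. Asymptotic statements hold for fixed stakes.

We first show that the very first leader is the bottleneck. It censors only if its own slots make the absence of myopic leaders sufficiently likely. Later leaders cost almost nothing in comparison, because the bribe can make their decisions informative to one another.

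We then ask what the briber can guarantee without choosing the equilibrium. With two validators, the second leader can doubt that the first owns all the remaining slots. The schedules on which a bribe removes this doubt form antichains, and Sperner's theorem limits their probability.

**Summary of Contributions.**

- We give a formula that bounds the censoring probability in every equilibrium (Theorem 3.1). It is asymptotically exact for the best bribe and equilibrium (Theorem 3.2), which lets us compare the three variants.
- We construct a bribe with a unique optimal profile that loses only polylogarithmic factors in $\kappa$ (Theorem 3.4). For $m=2$ and unlimited budget, we show that the guaranteed probability is $\Theta(q^T/\sqrt T)$ (Theorem 3.5).
- We construct two incentive-compatible protocols, with disjoint and non-conflicting transactions, whose independent composition over L-COBG is not incentive-compatible (Theorem 4.1 and Corollary 4.2).

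**Paper Organisation.** Section 2 defines the game. Section 3 analyses it in isolation and Section 4 under composition. Section 5 discusses related work and Section 6 concludes. All proofs are in Appendix A.

## 2. Model

### 2.1. The Bribing Game

We use the L-COBG of [1], with an epoch consisting of rounds $0,\dots,T-1$.

**Definition 2.1 (Bribing game).** Let $\boldsymbol\lambda=(\lambda_0,\dots,\lambda_m)$ be a positive probability vector with $m\ge2$. The leaders $v_0,\dots,v_T$ are drawn independently from $\boldsymbol\lambda$. Leader $0$ is myopic. Each rational validator $j\in\{1,\dots,m\}$ privately learns its *type* $S_j=\{t<T:v_t=j\}$. Every block reveals its leader. There are two conflicting transactions.

- Transaction $x_1$ is valid from round $0$ and pays its includer $1$. A myopic leader includes it in any round before $T$.
- Transaction $x_2$ is valid in round $T$. If included, it pays according to a *contract*, fixed in advance, that maps $(v_0,\dots,v_T)$ to non-negative payments. Their total is at most the *budget* $\kappa\ge1$.

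If $x_1$ is still pending in round $T$, that round's leader includes $x_2$ if it receives more than $1$ from it, and $x_1$ otherwise. Validators maximise expected income and have no other means of communication.

We write $C$ for the event that $x_2$ is included. We write $E$ for the event that $v_0,\dots,v_{T-1}$ are all rational. Then $C\subseteq E$ and $P(E)=q^T$.

It makes no difference to anyone which round of a run of consecutive own rounds a validator uses to include $x_1$. We therefore let it decide at the end of each run in $\{0,\dots,T-1\}$. It either *stops*, by including $x_1$, or *passes*.

A *decision* consists of a validator, its type, and the leaders so far. We identify it with the set of schedules $(v_0,\dots,v_{T-1})$ consistent with these data. We call $v_0$ the *opener*, and its first decision the *opening decision*. Strategies that differ only at decisions which they themselves rule out are identified.

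### 2.2. Optimal Play

Following [1], we use Nash equilibrium after iterated removal of weakly dominated strategies. At each stage we remove every strategy that is weakly dominated by a mixed strategy. Let $\Sigma_i^k$ be the strategies of $i$ left after $k$ stages, and $\Sigma_i^\infty$ those left at the end.

**Definition 2.2.** An *optimal profile* is a possibly mixed Nash equilibrium of the game restricted to $\prod_i\Sigma_i^\infty$. Taking suprema over contracts of budget $\kappa$ and extrema over optimal profiles, define the *attainable* and *guaranteed* censoring probabilities
$$\overline P_T(\kappa)=\sup\,\max P(C),\qquad \underline P_T(\kappa)=\sup\,\min P(C).$$

The framework of [1] assumes a unique optimal profile, in which case the inner maximum and minimum agree. We do not assume this.

## 3. Timelock Bribing in Isolation

### 3.1. The Attainable Probability

Define
$$\mu_j=\frac{\lambda_j}{q},\qquad q_j=\frac{q-\lambda_j}{1-\lambda_j},\qquad n_j=\left\lfloor\frac{\ln\kappa}{\ln(1/q_j)}\right\rfloor .$$
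A round not led by $j$ has a rational leader with probability $q_j\in(0,q)$. An opener $j$ that lacks $n$ of the $T$ slots therefore assigns probability $q_j^n$ to $E$. We have $\kappa q_j^n\ge1$ exactly when $n\le n_j$.

The probability that $E$ occurs and the opener satisfies this inequality is
$$\boxed{\;\Psi_T(\kappa)=q^T\sum_{j=1}^m\mu_j\,P\big(\mathrm{Bin}(T-1,\,1-\mu_j)\le n_j\big).\;}$$

**Theorem 3.1 (A.2).** *For every contract of budget $\kappa$, every Nash equilibrium satisfies $P(C)\le\Psi_T(\kappa)$. In particular, $\overline P_T(\kappa)\le\Psi_T(\kappa)$.*

The opener could pass with the intention of taking $x_1$ in a later slot. The proof shows that this option never compensates for a bribe that is too small.

**Theorem 3.2 (A.3).**

1. *For all $\boldsymbol\lambda$, $T$, $\kappa\ge1$ and $\varepsilon\in(0,1)$,*
$$\overline P_T\big(\min(m,T)\,T\kappa/\varepsilon+2\big)\ge(1-\varepsilon)\Psi_T(\kappa).$$
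2. *For every $\boldsymbol\lambda$ there are $c,\kappa_0>0$ such that, for all $T$ and all $\kappa\ge\kappa_0$,*
$$\overline P_T(\kappa+\kappa^{1-c})\ge(1-\kappa^{-c})\Psi_T(\kappa).$$

The contract in part 2 gives almost the whole budget to the opener. It pays only if every other validator owns roughly as many slots as it would be expected to own given $E$. A validator with too few slots stops. Once two validators have passed, success is therefore much more likely than the opener believed, and small payments suffice from then on.

**Comparing the three variants.** Put $a_j=(1-\mu_j)\ln(1/q_j)$. Theorems 3.1 and 3.2 and the law of large numbers give the following.

**Corollary 3.3.** *Fix $\boldsymbol\lambda$ and $a>0$ with $a\notin\{a_1,\dots,a_m\}$. Then*
$$\lim_{T\to\infty}\frac{\overline P_T(e^{aT})}{q^T}=\sum_{j:\,a_j<a}\mu_j .$$

The difference $\ln(1/q)-a_j$ is the relative entropy of $\mathrm{Bernoulli}(\mu_j)$ from $\mathrm{Bernoulli}(\lambda_j)$, so it is positive. The limiting fraction of $q^T$ attainable with budget $e^{aT}$ is thus as follows.

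| | $0<a<\min_j a_j$ | $\max_j a_j<a<\ln\frac1q$ | $a>\ln\frac1q$ |
|---|---|---|---|
| U-COBG | 0 | 0 | 1 |
| L-COBG | 0 | 1 | 1 |
| G-COBG | 1 | 1 | 1 |

The zeros for U-COBG are the bound of [1, §4.1]. The ones for U-COBG and G-COBG follow by backward induction. On $E$, pay every rational validator $2q^{-T}$ or $2$, respectively, and pay the leader of round $T$ a further $2$.

For the distribution $\boldsymbol\lambda=(0.02,0.49,0.49)$ used in [1], we get $a_j\approx0.0200$ and $\ln(1/q)\approx0.0202$. Here local predictability retains $99\%$ of the exponent of unpredictability.

### 3.2. The Guaranteed Probability

Theorem 3.2 lets the briber choose among optimal profiles. The next contract does not need this.

**Theorem 3.4 (A.4).** *Let $L=1+\min(T-1,\max_j n_j)$, so that $L=O(1+\ln\kappa)$ for fixed stakes. There is a contract of budget $2mL^{m-2}\kappa+2$ whose optimal profile is unique and satisfies*
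$$P(C)\ge\frac{\Psi_T(\kappa)}{mL^{m-1}}.$$

This contract prescribes an exact number of slots for each validator. Passing is dominated for a validator with the wrong number. A pass therefore certifies the number, whatever else the observer believes.

Exact quotas discard most schedules. For two validators, no contract does better by more than a constant factor, even with unlimited funds.

**Theorem 3.5 (A.5).** *Let $m=2$. There is a constant $K=K(\boldsymbol\lambda)$ such that, for all $T$ and all budgets $\kappa$,*
$$\underline P_T(\kappa)\le Kq^T/\sqrt T .$$
*If $\kappa\ge4q_1^{-T}+2$, then also $\underline P_T(\kappa)\ge q^T/(K\sqrt T)$.*

In both other variants, a large bribe guarantees $q^T$. For $m=2$, large $T$ and large budgets, local predictability is therefore strictly the safest of the three by this measure.

The theorem also bears on the uniqueness assumption of [1]. For $m=2$, every contract that attains more than $Kq^T/\sqrt T$ violates it.

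## 4. Composition

An execution function is *additive* in the sense of [1, §3.2] if, under optimal validator play, the utilities in a composition of two applications are the sums of their separate utilities. For such functions, [1] shows that independent composition preserves incentive compatibility. The intuition offered for additivity is that transactions of different applications do not conflict. We show that this is not enough in L-COBG.

Let the epoch begin at round $-d$, with each validator knowing its own slots throughout the epoch. Transactions $x_1$ and $x_2$ still appear in round $0$. If the earlier blocks are empty, their leaders are independent public randomness, and Theorem 3.1 holds conditionally on them.

**The second application.** For each $r\in\{-d,\dots,-1\}$ and $t\in\{0,\dots,T-1\}$, the protocol $\Pi_2$ posts two conflicting transactions that are valid only in round $r$.

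- Transaction $y_{r,t}$ pays its includer $5$.
- Transaction $z_{r,t}$ pays its includer $10$ if that validator also leads round $t$, and nothing otherwise.

Neither transaction conflicts with or refers to $x_1$ or $x_2$. Incomes from the two applications are added. As in [1], blocks have no capacity limit.

**The flat contract.** On $E$, this contract pays $2$ to every rational validator and a further $2$ to the leader of round $T$. Otherwise it pays nothing. Its budget is $2m+2$, and it does not refer to $\Pi_2$.

**Theorem 4.1 (A.6).** *Let $\lambda_*=\min_{j\ge1}\lambda_j$. Without $\Pi_2$, every optimal profile under the flat contract has $P(C)\le\Psi_T(2m+2)$, which is $q^Te^{-\Omega(T)}$ for fixed stakes. With $\Pi_2$, every optimal profile has*
$$P(C)\ge\big(1-m(1-\lambda_*)^d\big)\,q^T .$$

For example, take $\boldsymbol\lambda=(0.02,0.49,0.49)$, $T=144$ and $d=10$. The budget is $6$ and $n_j=44$. In isolation, Hoeffding's inequality bounds the censoring probability of *every* contract with this budget by $1.4\cdot10^{-6}$. Alongside $\Pi_2$, the flat contract succeeds with probability above $0.054$.

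**Corollary 4.2 (A.6).** *For every $\boldsymbol\lambda$ and all sufficiently large $d$ and $T$, there are two protocols over L-COBG that are each incentive-compatible in the sense of [1], but whose independent composition is not. No transaction of one conflicts with or refers to a transaction of the other. This holds whichever optimal profiles are selected.*

The execution function here is a plain sum of the two applications' payments, yet it is not additive.

**Remark 4.3.** The head start is essential. Suppose that blocks may carry arbitrary messages, but only from round $0$ on. An opener $j$ that lacks $n\ge1$ slots and passes is followed by a myopic leader with probability $1-q_j\ge\lambda_0$. It therefore expects at most $1-\lambda_0+\kappa q_j^n$. Hence every Nash equilibrium still has $P(C)\le\Psi_T(\kappa/\lambda_0)$.

## 5. Related Work

*Timelock bribing.* Bribes against timelocks were studied by Winzer et al. [2], Nadahalli et al. [3] and Tsabary et al. [4], for miners that do not know future leaders. The closest work is [1], from which we take the model and the solution concept. It gives a formula for G-COBG, bounds for U-COBG, and a formula for U-COBG when the whole bribe goes to the last leader. We know of no earlier analysis of L-COBG. Berger et al. [5] and Saraf et al. [6] study censorship bought block by block, whereas our payments depend on the whole attack succeeding.

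*Predictability.* The distinction between local and global predictability is due to Brown-Cohen et al. [7]. Bagaria et al. [8] observe that a briber can pay validators to disclose future leadership certificates and then double-spend. Section 4 builds on that idea of disclosure. In our construction no certificate is shown and the bribe does not reward disclosure. Validators reveal their slots through a dominant choice of transactions in a separate application.

*Techniques.* Pruning states in which a player is too pessimistic is in the spirit of the common-belief arguments of Kajii and Morris [9]. Theorem 3.4 uses forward induction, as in Ben-Porath and Dekel [10]. Its quotas act as constant-weight codes, whose optimality for detecting one-sided errors goes back to Freiman [11]. We rely on Pearce's characterisation of undominated strategies [12], the LYM form of Sperner's theorem [13], and Hoeffding's inequality [14].

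## 6. Conclusion

For fixed stakes and a timelock spanning one epoch, we determined the attainable censoring probability of L-COBG asymptotically. In isolation, a constant-factor success rate relative to $q^T$ requires an exponential bribe, as on unpredictable chains. Under composition, a constant bribe can suffice, as on globally predictable chains. A compositional treatment of such chains must therefore track what one application reveals to another.

Three questions remain. For $m\ge3$, we do not know whether the loss in Theorem 3.4 is necessary. We have not treated timelocks that cross epoch boundaries. Finally, $\Pi_2$ is built for the purpose, and we do not know how much deployed applications leak.

## Appendix A. Proofs

### A.1. Auxiliary Lemmas

A *belief* of $i$ is a distribution over the pure profiles of the other validators. Unless stated otherwise, best responses are taken among all strategies.

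**Lemma A.1.**

(a) *The set $\Sigma_i^{k+1}$ contains a best response to every belief on $\Sigma_{-i}^k$.*

(b) *A strategy in $\Sigma_i^k$ belongs to $\Sigma_i^{k+1}$ if and only if it is a best response to a belief with support $\Sigma_{-i}^k$.*

*In particular, optimal profiles are Nash equilibria of the unrestricted game.*

*Proof.* In a finite game, a strategy is not weakly dominated by a mixed strategy if and only if it is a best response to a full-support belief [12, Lemma 4]. This gives (b) with best responses taken within $\Sigma_i^k$.

We induct on $k$. The set $\Sigma_i^k$ contains an unrestricted best response to each belief on $\Sigma_{-i}^k$. This is trivial for $k=0$ and otherwise follows from (a) for $k-1$. Hence (b) holds as stated.

For (a), mix the given belief with a small multiple of the uniform belief on $\Sigma_{-i}^k$. A best response to the mixture within $\Sigma_i^k$ lies in $\Sigma_i^{k+1}$. If the multiple is small enough, it is also a best response to the given belief. ∎

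Let $G\subseteq E$ and $B\ge b>0$. The *$(G,B,b)$-contract* pays nothing outside $G$. On $G$, it pays $B$ to the opener, $b$ to every other validator that leads a round before $T$, and a further $2$ to the leader of round $T$.

Call a decision $I$ *good* if $I\cap G\neq\varnothing$, and *bad* otherwise. Let $\sigma_G$ be the profile that passes exactly at good decisions. Under $\sigma_G$ we have $C=G$. Let $r_G(I)$ be the probability that $I$ is reached under $\sigma_G$. Put $w(I)=B$ for opening decisions and $w(I)=b$ for all others.

**Lemma A.2.** *Under the $(G,B,b)$-contract, every strategy in $\Sigma_i^1$ stops at bad decisions. Moreover, $\sigma_G$ is an optimal profile if*
$$w(I)\,P(I\cap G)>r_G(I)\quad\text{for every good }I.\tag{1}$$

*Proof.* Passing at a bad decision yields at most $1$ on every schedule. Against opponents that never stop, it yields $0$ with positive probability, because the next leader may be myopic. So passing there is weakly dominated.

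Assume (1). Consider any other strategy of $i$ that stops at bad decisions. It departs from $\sigma_{G,i}$ by stopping at some good decisions. Against $\sigma_{G,-i}$, each first departure $I$ earns $r_G(I)$ in place of at least $w(I)P(I\cap G)$. Thus $\sigma_{G,i}$ is the unique best response among strategies that stop at bad decisions.

If $\sigma_G$ survives $k$ stages, Lemma A.1(a) now gives $\sigma_{G,i}\in\Sigma_i^{k+1}$ for every $i$. Hence $\sigma_G$ survives all stages and is an equilibrium. ∎

**Lemma A.3 (Pruning).** *Given $G_0\subseteq E$ and $B\ge b>0$, there is a set $G\subseteq G_0$ satisfying (1), and a family $\mathcal D$ of decisions that meet $G_0$ but not $G$, such that*
$$P(G_0\setminus G)\le\sum_{I\in\mathcal D}\frac{r_{G_0}(I)}{w(I)}.$$

*Proof.* Start with $G=G_0$. While some decision satisfies $0<w(I)P(I\cap G)\le r_{G_0}(I)$, add it to $\mathcal D$ and replace $G$ by $G\setminus I$. No decision is selected twice, and each step removes probability at most $r_{G_0}(I)/w(I)$. Since $G\subseteq G_0$ implies $r_G\le r_{G_0}$, condition (1) holds at termination. ∎

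Below, $n=T-|S_{v_0}|$ for a rational opener, and $A$ is the event that the opener is rational and $n\le n_{v_0}$. Let $p_j$ be the mass function of $\mathrm{Bin}(T-1,1-\mu_j)$. Writing $\Psi=\Psi_T(\kappa)$, we have
$$\Psi=P(A\cap E)=q^T\sum_j\mu_j\sum_{n\le n_j}p_j(n),\qquad P(A)\le\kappa\Psi.\tag{2}$$
The inequality holds because each opening decision $I\subseteq A$ has $P(E\mid I)\ge1/\kappa$.

### A.2. Proof of Theorem 3.1

Fix an opener $j$ of type $S$ with $\kappa q_j^n<1$, and let $P_S$ denote probability given this type. Consider a pure strategy that passes at the opening decision.

Let $F_t$ be the event that $v_0,\dots,v_t$ are rational and, along this history, the strategy first prescribes stopping in round $t$. This event depends only on the schedule. Let $F=\bigcup_tF_t$ and $\phi=P_S(F\mid E)$.

Let $u_t$ be the number of rounds before $t$ that lie outside $S$. If $F_t$ is non-empty, then $u_t\ge1$, since the strategy passes at the end of its first run. By independence of the rounds,
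$$P_S(F_t\cap E)=P_S(F_t)\,q_j^{\,n-u_t}.$$
Therefore $P_S(F_t)=q_j^{u_t}P_S(F_t\mid E)$, and summing over $t$ gives $P_S(F)\le q_j\phi$.

Whatever the others do, $j$ includes $x_1$ before round $T$ only on $F$. The transaction survives to round $T$ only on $E\setminus F$, in which case $j$ receives at most $\kappa$. Its expected income is thus at most
$$P_S(F)+\kappa P_S(E\setminus F)\le q_j\phi+\kappa q_j^n(1-\phi)<1.$$
Stopping at the opening decision yields $1$, so the strategy is strictly dominated. In every Nash equilibrium, $C\subseteq A\cap E$ almost surely. ∎

### A.3. Proof of Theorem 3.2

**Part 1.** Apply Lemma A.3 with $G_0=A\cap E$ and $B=b=T\kappa/\varepsilon$.

The sum of $r_{G_0}(I)$ over all decisions meeting $G_0$ is the expected number of passes under $\sigma_{G_0}$. Passes occur only on $A$, so by (2) this sum is at most $T\kappa\Psi$. Hence $P(G)\ge(1-\varepsilon)\Psi$, and $\sigma_G$ is optimal by Lemma A.2. The budget is at most $\min(m,T)\,b+2$.

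**Part 2.** All constants depend only on $\boldsymbol\lambda$, and $\kappa$ is large. Let $q_*=\min_jq_j$.

Suppose first that $q_*^T\ge\kappa^{-1/2}$. Then $T=O(\ln\kappa)$ and $\Psi_T(\sqrt\kappa)=q^T=\Psi$. Apply part 1 with $\sqrt\kappa$ in place of $\kappa$ and with $\varepsilon=\kappa^{-1/4}$. The budget is at most $mT\kappa^{3/4}+2\le\kappa$, which settles this case.

From now on $T=\Omega(\ln\kappa)$. Put $\delta=\lambda_0/6$ and
$$\nu_j=\min\big(n_j,\lfloor(1-\mu_j)T\rfloor\big)=\Theta(\ln\kappa),\qquad W_j=\{n\le n_j:|n-\nu_j|\le2\delta\nu_j\}.$$

*Step 1: the opener's count concentrates.* We have
$$\frac{p_j(n-1)}{p_j(n)}=\frac{n\,\mu_j}{(T-n)(1-\mu_j)}.$$
For $n\le\nu_j$, this ratio is at most $n/\nu_j$. If $\nu_j<n\le\min(n_j,T-1)$, then $\nu_j=\lfloor(1-\mu_j)T\rfloor$, and the reciprocal ratio is at most $(\nu_j+1)/n$.

Multiplying these ratios gives $p_j(n)\le e^{-\Omega(\nu_j)}p_j(\nu_j)$ for every $n\le n_j$ outside $W_j$. There are $O(\ln\kappa)$ such values. Together they contribute at most $\kappa^{-\Omega(1)}\Psi$ to the sum in (2).

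*Step 2: a test for the other validators.* For rational $i\ne j$, put
$$\alpha_{ij}=\frac{\lambda_i}{q-\lambda_j},\qquad \ell_{ij}=(1-3\delta)\alpha_{ij}\nu_j.$$
Condition on the type of an opener $j$ with $n\in W_j$.

- Given $E$, we have $|S_i|\sim\mathrm{Bin}(n,\alpha_{ij})$. Its mean is at least $(1-2\delta)\alpha_{ij}\nu_j$.
- Without conditioning on $E$, we have $|S_i|\sim\mathrm{Bin}(n,q_j\alpha_{ij})$. Since $q_j\le1-6\delta$, its mean is at most $(1-4\delta)\alpha_{ij}\nu_j$.

Each mean is at distance at least $\delta\alpha_{ij}\nu_j$ from $\ell_{ij}$, and $n\le2\nu_j$. By Hoeffding's inequality,
$$P(|S_i|<\ell_{ij}\mid S_j,E)\le\kappa^{-\Omega(1)},\qquad P(|S_i|\ge\ell_{ij}\mid S_j)\le\kappa^{-\Omega(1)}.\tag{3}$$

Let $G_0$ consist of the schedules in $E$ whose opener $j$ has $n\in W_j$ and in which $|S_i|\ge\ell_{ij}$ for all rational $i\ne j$. Step 1 and the first bound in (3) give $P(G_0)\ge(1-\kappa^{-\Omega(1)})\Psi$.

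Under $\sigma_{G_0}$, a pass at a non-opening decision requires $n\in W_j$ and $|S_i|\ge\ell_{ij}$ for some $i\ne j$. By (2) and the second bound in (3), this has probability at most $\kappa^{1-\Omega(1)}\Psi$. Such a play contains at most $2n+1=O(\ln\kappa)$ decisions.

Consequently, for some constant $\gamma\in(0,1)$,
$$\Psi-P(G_0)\le\kappa^{-\gamma}\Psi,\qquad\sum_{\substack{I\text{ non-opening}\\ I\cap G_0\ne\varnothing}}r_{G_0}(I)\le\kappa^{1-\gamma}\Psi.\tag{4}$$

*Step 3: pruning.* Put $\varepsilon=\kappa^{-\gamma/4}$. Apply Lemma A.3 with $B=(1+\varepsilon)\kappa$ and $b=\varepsilon\kappa$, and let $\Delta=\Psi-P(G)$.

The opening decisions in $\mathcal D$ are pairwise disjoint, lie in $A$, and miss $G$. Each satisfies $r_{G_0}(I)=P(I)\le\kappa P(I\cap E)$. Their total contribution to the bound of Lemma A.3 is therefore at most
$$\frac{\kappa}{B}\,P\big((A\cap E)\setminus G\big)=\frac{\Delta}{1+\varepsilon}.$$
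Together with (4), this gives
$$\Delta\le\kappa^{-\gamma}\Psi+\frac{\kappa^{-\gamma}\Psi}{\varepsilon}+\frac{\Delta}{1+\varepsilon}.$$
Hence $\Delta\le4\kappa^{-\gamma}\varepsilon^{-2}\Psi=4\kappa^{-\gamma/2}\Psi$.

By Lemma A.2, $\sigma_G$ is optimal. The budget is at most $\kappa+m\varepsilon\kappa+2$. Any $c<\gamma/4$ completes the proof. ∎

### A.4. Proof of Theorem 3.4

Fix $j$ and $n\le T-1$. Choose quotas $k_1,\dots,k_m$ with $k_j=T-n$ and sum $T$, and let
$$G=\{v_0=j,\ |S_i|=k_i\text{ for all }i\}\subseteq E.$$
Let $M$ be the probability of these quotas given $E$, $v_0=j$ and $|S_j|=k_j$. Put
$$\pi=P(G\mid v_0=j,\ |S_j|=k_j)=q_j^nM .$$
Then $P(G)=q^T\mu_jp_j(n)M$. We use the $(G,2/\pi,2/\pi)$-contract, whose budget is at most $2m/\pi+2$.

*Beliefs at good decisions.* Let $I$ be a good decision, and let $J\ni j$ be the set of validators that have led so far. Fix a pure profile that reaches $I$, in which all opponents of the deciding validator stop at bad decisions.

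Whether $I$ is reached is determined by $(S_i)_{i\in J}$. Reaching it implies $|S_i|=k_i$ for every $i\in J$, since each such validator is at a good decision or has passed at one.

By symmetry between the unassigned rounds, the probability of $G$ given any such $(S_i)_{i\in J}$ equals
$$P\big(G\mid v_0=j,\ |S_i|=k_i\text{ for all }i\in J\big).$$
This is at least $\pi$, because the conditioning event contains $G$ and is contained in $\{v_0=j,\ |S_j|=k_j\}$. Thus
$$P(G\mid I\text{ is reached})\ge\pi.\tag{5}$$
In particular (1) holds, so $\sigma_G$ survives all stages.

*Uniqueness.* Suppose that some strategy $s\in\Sigma_i^\infty$ stops at a good decision $I$. Choose $i$, $s$ and $I$ so that the round of $I$ is as late as possible.

By Lemma A.1(b), $s$ is a best response to a belief with support $\Sigma_{-i}^\infty$. This belief reaches $I$ with positive probability, since its support contains $\sigma_{G,-i}$. By the choice of $I$, no surviving opponent stops later on a schedule in $G$.

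By (5), following $\sigma_{G,i}$ from $I$ onwards yields at least $(2/\pi)\pi=2$, whereas stopping yields $1$. This is a contradiction. Together with Lemma A.2, it shows that $\sigma_G$ is the only surviving profile.

*Parameters.* The double sum in (2) has at most $mL$ non-zero terms. Choose $(j,n)$ to give the largest.

There are at most $(n+1)^{m-2}\le L^{m-2}$ possible quota vectors. Choose the most likely, so that $M\ge L^{2-m}$. Then $1/\pi\le\kappa L^{m-2}$ and $P(G)\ge\Psi/(mL^{m-1})$. ∎

### A.5. Proof of Theorem 3.5

For the lower bound, use the contract of A.4 with $j=1$ and with $n$ a mode of $p_1$. Here $M=1$, the budget is at most $4q_1^{-T}+2$, and $p_1(n)=\Omega(T^{-1/2})$.

For the upper bound, fix an arbitrary contract. We construct an optimal profile that succeeds only on antichains.

*Step 1: two options per type.* With two rational validators, a non-empty type determines the history at each of its decisions. Its options are to stop at its first decision (*Out*), to stop later, or never to stop (*In*).

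Stopping later is never better than Out. It is strictly worse against an opponent that never stops, since a myopic leader may intervene. Strategies in $\Sigma_i^1$ therefore use only In and Out. Expected income is a sum over types, so best responses are determined type by type.

*Step 2: labels.* Complements are taken in $\{0,\dots,T-1\}$. Give an opener $j$ of type $X\ni0$ the *label* $(j,X)$. Give the same label to the type $X^c$ of the other validator, the *follower*. Labels correspond bijectively to schedules in $E$.

Write $(j,X)\prec(j,X')$ if $X\subsetneq X'$, the set $X'^c$ is non-empty, and $\min X^c=\min X'^c$. This is a strict partial order. We use three facts about a type with label $\xi$.

(i) Its income from In depends only on whether the other type with label $\xi$ plays In. It is zero if that type plays Out.

(ii) If it is an opener, its income from Out is $1$.

(iii) If it is a follower, its income from Out is a linear combination, with positive coefficients, of the probabilities that the openers with labels $\xi'\preceq\xi$ pass at their first decision.

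Fact (i) holds because reaching round $T$ requires $E$. For (iii), consider a follower of type $Y$. It reaches its first decision exactly when the opener leads all rounds before $\min Y$ and then passes. The opener types for which this is possible are precisely those with labels $\xi'\preceq\xi$.

*Step 3: removing non-minimal labels.* Let $\mathcal X$ be the set of labels whose opener plays In under some strategy that survives all stages. Let
$$\mathcal U=\{\xi:\ \xi'\prec\xi\text{ for some }\xi'\in\mathcal X\}.$$
This set is upward closed. Each of its members lies above a minimal element of $\mathcal X$, and such an element is outside $\mathcal U$.

For a strategy $s$, let $s^-$ play Out at all types with labels in $\mathcal U$ and agree with $s$ elsewhere. Extend this operation to mixed strategies and beliefs.

We claim that every $\Sigma_i^k$ is closed under $s\mapsto s^-$. This is trivial for $k=0$. Assume it for $k$, and let $s\in\Sigma_i^{k+1}$. By Lemma A.1(b), $s$ is a best response to a belief $\beta$ with support $\Sigma_{-i}^k$. For small $\eta>0$, put
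$$\beta'=(1-\eta)\beta^-+\eta\beta.$$
By the induction hypothesis, $\beta'$ also has support $\Sigma_{-i}^k$.

- For a type with label outside $\mathcal U$, the incomes from In and Out are the same under $\beta'$ as under $\beta$. This follows from (i)–(iii) and upward closure.
- For a type with label in $\mathcal U$, In yields $O(\eta)$ by (i). Out yields at least a positive constant independent of $\eta$. For an opener this is (ii). For a follower it follows from (iii): some opener with a smaller label in $\mathcal X\setminus\mathcal U$ passes with positive probability under $\beta$, and with the same probability under $\beta'$.

For small $\eta$, the strategy $s^-$ is therefore a best response to $\beta'$. Since $s^-\in\Sigma_i^k$, Lemma A.1(b) proves the claim.

Now take any optimal profile $\sigma$. The profile $\sigma^-$ uses only surviving strategies. Types with labels outside $\mathcal U$ face the same incomes from In and Out as under $\sigma$. Types with labels in $\mathcal U$ would earn zero from In. Hence $\sigma^-$ is an optimal profile. It succeeds only on labels in $\mathcal X\setminus\mathcal U$, which are the minimal elements of $\mathcal X$.

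*Step 4: counting.* Condition on $E$, on $v_0=j$, and on the opener's first run having length $t<T$. The remaining $u=T-1-t$ rounds after round $t$ belong to $j$ independently with probability $\mu_j$. The successful choices of these rounds form an antichain $\mathcal F$ of subsets of a $u$-element set.

The LYM inequality [13] states that $\sum_{X\in\mathcal F}\binom{u}{|X|}^{-1}\le1$. The probability of $\mathcal F$ is therefore at most
$$\max_l\binom ul\mu_j^l(1-\mu_j)^{u-l}=O\big((u+1)^{-1/2}\big).$$
Given $E$, the first run is longer than $T/2$ with probability $e^{-\Omega(T)}$. Thus $P(C\mid E)=O(T^{-1/2})$ under $\sigma^-$, with a constant that depends only on $\boldsymbol\lambda$. ∎

### A.6. Proofs of Theorem 4.1 and Corollary 4.2

**Theorem 4.1.** The bound in isolation is Theorem 3.1. The numbers $n_j$ do not depend on $T$, so Hoeffding's inequality gives the exponential factor.

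Now add $\Pi_2$. Call a rational leader $j$ of round $r<0$ *truthful* if it includes $z_{r,t}$ for every $t\in S_j$ and $y_{r,t}$ for every other $t$. Any other choice loses at least $5$ in $\Pi_2$, regardless of what the others do.

A validator's income from $x_1$ and $x_2$ lies in $[0,4]$. Switching to truthful play at the first untruthful choice therefore gains on every affected play. Hence all strategies in $\Sigma_i^1$ are truthful.

Let $H$ be the event that every rational validator leads some round before $0$. It is independent of $E$, and $P(H)\ge1-m(1-\lambda_*)^d$.

Call a decision *safe* if it occurs on the truthful play of a schedule in $H\cap E$. On such a play all sets $S_j$ have been announced. Against truthful opponents, a safe decision is therefore reached on only that one schedule.

We claim that every $\Sigma_i^k$ contains a truthful strategy that passes at all safe decisions. This is clear for $k=0$. Given a profile $s$ of such strategies at stage $k$, Lemma A.1(a) provides a best response to $s_{-i}$ in $\Sigma_i^{k+1}$, which is truthful. It passes at all safe decisions, since passing throughout earns at least $2$ and stopping earns $1$. This proves the claim.

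Suppose now that some strategy surviving all stages stops at a safe decision, and take the latest such decision. By the claim, every belief with support $\Sigma_{-i}^\infty$ reaches this decision with positive probability. No surviving opponent stops later on that schedule. Passing from there on earns at least $2$, contradicting Lemma A.1(b).

Every optimal profile therefore succeeds on $H\cap E$. ∎

**Corollary 4.2.** Let $\Pi_1$ have one player, Alice, with two strategies.

- Her intended strategy outputs only $x_1$ and gives her utility $0$.
- Her other strategy also outputs $x_2$ with the flat contract. It burns a deposit of $5$, and brings her $V=1/\Psi_T(2m+2)$, net of the bribe, if $C$ occurs.

Incentive compatibility in [1] requires that no coalition of protocol players and at most one validator gains by deviating in the application, given optimal validator play.

In isolation, Alice's deviation changes her utility by at most $V\Psi_T(2m+2)-5=-4$. It raises any validator's utility by at most $4$. So $\Pi_1$ is incentive-compatible. The protocol $\Pi_2$, with one player who has a single strategy, is trivially incentive-compatible.

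Choose $d$ so that $m(1-\lambda_*)^d\le1/2$. By Theorem 4.1, Alice's deviation in the composition gains at least
$$\frac{q^T}{2\Psi_T(2m+2)}-5=e^{\Omega(T)}-5.$$
This is positive for large $T$. ∎
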